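# A conditionally tight lower bound for the k-Steiner Forest problem in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** k-Steiner Forest; Hardness of approximation; Euclidean space; Doubling dimension; Dense versus Random

**Abstract.** The k-Steiner Forest problem asks for a cheapest forest that connects at least $k$ of $l$ given pairs of vertices in an $n$-vertex graph. The best known performance ratio in terms of $k$ is $O(\sqrt k)$. Assuming the Hypergraph Dense versus Random conjecture of Chlamtáč, Dinitz and Makarychev, we determine how far the exponent can be lowered in each fixed dimension $d\ge2$. Under the conjecture, no polynomial time algorithm has ratio $O(k^{1/2-1/(2d)-\epsilon})$ for points in $\mathbb R^d$ or for $d$-dimensional grid graphs, for any $\epsilon>0$. Unconditionally, we give an algorithm with ratio $O(k^{1/2-1/(2d)}\sqrt{\log 2k})$ for these instances and for all metrics of doubling dimension $d$. In particular, the conjecture places the threshold for the Euclidean plane at $k^{1/4}$.

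## 1. Introduction

An instance of the k-Steiner Forest (k-Forest for short) problem consists of a connected graph $G=(V,E)$ with $n$ vertices and positive edge costs $c$, a set $D=\{(s_1,t_1),\ldots,(s_l,t_l)\}$ of demands with $s_i\ne t_i$, and an integer $k\le l$. The goal is a forest of minimum cost that connects at least $k$ demands. We call $s_i$ the source and $t_i$ the sink of a demand, and denote the optimum by $OPT$. The problem is due to Hajiaghayi and Jain [16].

Two classical special cases are Steiner Forest, where $k=l$, and rooted k-MST, where all demands share a source. Geometry helps greatly for both. They have approximation schemes in the Euclidean plane [2,5], and Steiner Forest has one in every metric of bounded doubling dimension [6].

For k-Forest in general graphs, Segev and Segev [18] obtained the ratio $O(n^{2/3}\log l)$. Zhang and Xia [19] improved it to $O(n^{2/3}\log k)$ by greedily buying cost-effective trees, and also obtained $O(\sqrt l\log k)$. They closed by observing that their construction of a tree makes no use of the structure of $G$. Gupta, Hajiaghayi, Nagarajan and Ravi [15] gave the ratio $O(\min\{\sqrt n,\sqrt k\})$. The dependence on $n$ was recently lowered to $n^{0.3+\epsilon}$ by Chlamtáč [9] and to $O(n^{1/4}\log^{12}n)$ by Zhao and Xiao [20]. As far as we know, $O(\sqrt k)$ has remained the best published ratio in terms of $k$, even in the plane.

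The known polynomial lower bounds come from stars, on which k-Forest is the Smallest k-Edge Subgraph problem [16]. The Dense versus Random conjecture rules out the ratios $n^{3-2\sqrt2-\epsilon}$ [10] and $k^{1/2-\epsilon}$ [9], and the Strongish Planted Clique Hypothesis rules out $o(\sqrt k)$ [17]. Stars, however, have unbounded dimension. Bateni and Hajiaghayi [3, Theorem 13] embedded them in $\mathbb R^d$ and paid for the distortion. They showed that if Densest k-Subgraph is hard to approximate within $n^{1/c}$, then k-Forest in $\mathbb R^d$ is hard to approximate within $n^{1/(2c)-1/(d-1)}$. The algorithm of [4] forces $c\ge4$, so this bound is non-trivial only for $d\ge10$.

### 1.1. Our results and techniques

We measure how much a low-dimensional underlying graph can help. Throughout the paper, let
$$\theta=\frac12-\frac1{2d}.$$
We prove that, under the Hypergraph Dense versus Random conjecture [11], k-Forest cannot be approximated within $O(k^{\theta-\epsilon})$ in dimension $d\ge2$. For integer $d$ this holds in $\mathbb R^d$ and on grid graphs with unit costs. For every real $d\ge2$ it holds on weighted binary trees of dimension $d$. We then show that the exponent is best possible, by giving an unconditional $O(k^\theta\sqrt{\log 2k})$-approximation algorithm.

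Under the same conjecture, the reduction also rules out the ratios $O(n^{1/6-\epsilon})$ and $O(l^{1/8-\epsilon})$ in the plane, and $O(n^{3-2\sqrt2-\epsilon})$ in $\mathbb R^3$. We do not prove these three bounds to be tight.

The obstacle to a geometric lower bound is the cost of travel. If the vertices of a graph are placed on a grid, then a hidden dense subgraph is scattered, and connecting it costs much more than its size. The reduction cannot place the hidden vertices close together, because it does not know them.

We therefore start from a hypergraph and use *tuples* of vertices as grid points. The first entry of a tuple selects a large cell, the second selects a subcell, and so on. Whatever the hidden set $S$ is, the tuples over $S$ form a Cantor-like set. When $S$ has the right size, this set is almost as cheap to connect as the same number of consecutive points on a line. Viewing a hypergraph as a graph on tuples is the standard unfolding of a tensor, and the placement is the usual quadtree order. Together they make the loss from travel an arbitrarily small power of $n$.

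The matching algorithm rests on a distinction emphasized by Zhang and Xia [19]. The cost of a tree may be divided either by the number of new demands it connects, or by that number capped at the number of demands still needed. The greedy algorithm needs the capped ratio. The uncapped ratio is much easier, since it can be approximated within a logarithmic factor by linear programming, as in the work of Chekuri et al. [8].

We optimize the uncapped ratio over the demands whose sources lie in one small ball. If the resulting tree connects too many demands, we keep a part of it that reaches enough sinks, and we connect the corresponding sources afresh. This last step is cheap because the ball is small and the dimension is bounded. Treating the two sides of the demands differently is also a feature of the algorithms in [9,15,20].

## 2. The lower bound

Let $\mathrm{dist}$ be the shortest path metric of $G$. A ball is the set of vertices within a given distance of some vertex. We say that a class of graphs has *dimension $d$* if there is a constant $\lambda\ge1$ such that, in every graph of the class and for all $0<\delta\le\Delta$, every ball of radius $\Delta$ can be covered by at most $\lambda(\Delta/\delta)^d$ balls of radius $\delta$.

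Metrics of doubling dimension $d$ have this property with $\lambda=2^d$. By a volume argument, $d$-dimensional grids and finite subsets of $\mathbb R^d$ also have dimension $d$. We view a subset of $\mathbb R^d$ as a complete graph with Euclidean costs. Allowing Steiner points outside the subset changes $OPT$ by a factor of at most 2, so this choice does not affect our results. Neither does rounding irrational costs within a constant factor. Hidden constants may depend on $d$, $\lambda$ and the constants $m,\gamma$ below, and logarithms have base 2.

Our hardness assumption is the following.

**Conjecture 1** (*Hypergraph Dense versus Random* [11]). *Fix an integer $m\ge1$ and reals $1<b<a<2m$ and $0<\gamma\le1/2$. No randomized polynomial time algorithm, given a $2m$-uniform hypergraph $\mathcal H$ on $N$ vertices, accepts with probability $1-o(1)$ in the first of the following cases and rejects with probability $1-o(1)$ in the second.*

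- *Dense case: $\mathcal H$ is an arbitrary hypergraph in which some set of at most $N^\gamma$ vertices contains at least $N^{\gamma b}$ hyperedges.*
- *Random case: every set of $2m$ vertices is a hyperedge independently with probability $N^{a-2m}$.*

This is the part of [11, Conjecture 1.5] in which the uniformity is even and the dense set has at most $\sqrt N$ vertices. In the notation of that paper, take $\alpha=a-1$ and $\beta$ slightly above $b-1$. As evidence for it, Dhawan, Mao and Wein [12, Theorem 2.2] proved that polynomials of degree $N^{o(1)}$ fail to distinguish the two cases for the parameters we use, even when the dense part is planted at random.

We now describe the graphs used by the reduction. A *host of height $h$* is a graph $G$, together with a map $\Phi$ from the binary strings of length at most $h$ to $V(G)$, that has the following properties.

1. $\Phi$ is injective on $\{0,1\}^h$, and $2^h\le n\le2^{h+1}$.
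2. Every edge has cost at least 1.
3. If $x$ is a prefix of $x'$, then $\mathrm{dist}(\Phi(x),\Phi(x'))\le A\cdot2^{(h-|x|)/d}$, where $A$ depends only on $d$.

*Grids and Euclidean space.* Let $d$ be an integer dividing $h$, and let $V=\{0,\ldots,2^{h/d}-1\}^d$, with either unit cost grid edges or Euclidean costs. To define $\Phi(x)$, pad $x$ with zeros to length $h$ and deal its bits cyclically to the $d$ coordinates, most significant bits first. If $x$ is a prefix of $x'$, then $\Phi(x)$ and $\Phi(x')$ agree in the first $\lfloor|x|/d\rfloor$ bits of every coordinate. So property 3 holds with $A=2d$.

*Binary trees.* Let $d$ be real. The tree $T_{d,h}$ has the binary strings of length at most $h$ as its vertices. The edge from a nonempty string $x$ to its parent, obtained by deleting the last bit, has cost $2^{(h-|x|)/d}$. With $\Phi$ the identity, property 3 holds for $A=1/(1-2^{-1/d})$.

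These trees have dimension $d$. Indeed, take a ball of radius $\Delta$ with more than one vertex, and let $z$ be its highest vertex. The edges just below $z$ cost at most $\Delta$. Hence every descendant of $z$ is within distance $A\Delta2^{-j/d}$ of one of the fewer than $2^{j+1}$ vertices that are at most $j$ levels below $z$. Taking $j=\lceil d\log(A\Delta/\delta)\rceil$ gives $\lambda=4A^d$.

Fix $d\ge2$, a real $\gamma$ with $1/d\le\gamma\le1/2$, and an integer $m\ge2$. Set
$$a=\frac{2m}{1+\gamma},\qquad b=a-1 .$$
Then $1<b<a<2m$, and the hyperedge probability in the random case is $p=N^{a-2m}=N^{-\gamma a}$.

**Reduction $\mathcal R$**

**input:** A $2m$-uniform hypergraph $\mathcal H$ on $N$ vertices.
**output:** An instance of k-Forest.

(1) **let** $g$ be the least multiple of $\lceil d\rceil$ with $2^g\ge N$, and name the vertices of $\mathcal H$ by distinct strings in $\{0,1\}^g$
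(2) **let** $(G,\Phi)$ be one of the above hosts, of height $h=mg$
(3) for each hyperedge $\{u_1<\cdots<u_{2m}\}$, put in $D$ the demand $(\Phi(u_1\cdots u_m),\Phi(u_{m+1}\cdots u_{2m}))$
(4) **return** $G$, $D$ and $k=\lceil N^{\gamma b}\rceil$

In step 3 the order is lexicographic, and juxtaposition denotes concatenation. By property 1, the two ends of a demand are different, and different hyperedges give different unordered pairs. We have $2^g=\Theta(N)$ and $n=\Theta(N^m)$, so the reduction takes polynomial time.

**Lemma 2** (*The Gap Lemma*). *Let $\mu=\gamma/(2m)$. The instance built by $\mathcal R$ has the following properties.*

*(1) In the dense case, $OPT=O(N^{\gamma m+1/d})$.*

*(2) In the random case, with probability $1-o(1)$, every forest that connects $k$ demands costs at least $\mu k/2$.*

**Proof.** Suppose that $S$ is a set of at most $N^\gamma$ vertices containing at least $N^{\gamma b}$ hyperedges, and hence at least $k$ of them. For every $1\le i\le m$ and every $(u_1,\ldots,u_i)\in S^i$, buy a shortest path from $\Phi(u_1\cdots u_i)$ to $\Phi(u_1\cdots u_{i-1})$. These paths join the image of every tuple in $S^m$ to the image of the empty string. So they connect all demands that come from hyperedges inside $S$. By property 3 their total cost is at most
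$$\sum_{i=1}^m|S|^i\cdot A\,2^{(m-i+1)g/d}=O\Big(\sum_{i=1}^mN^{\gamma i+(m-i+1)/d}\Big)=O(N^{\gamma m+1/d}),$$
where the last step uses $\gamma\ge1/d$. A spanning tree of their union proves (1).

Next consider the random case. Each unordered pair of vertices of $G$ corresponds to at most one possible hyperedge. So the pairs are demands independently, each with probability $p$ or $0$. Let $w=\lfloor\mu k\rfloor$, and note that $w\le k\le n$. The probability that some set of $w$ vertices of $G$ contains $k$ demands is at most
$$n^w\binom{\binom w2}{k}p^k\le\Big(n^{\mu}\cdot\frac{ew^2p}{2k}\Big)^k\le(2n^\mu kp)^k .$$
Here $n^\mu=O(N^{\gamma/2})$ and $kp\le2N^{\gamma b-\gamma a}=2N^{-\gamma}$, so this probability is $o(1)$.

Suppose that there is no such set, and let $F$ be a forest that connects $k$ demands. These demands have at least $w+1>\mu k$ distinct endpoints, each of which is incident to an edge of $F$. Thus $F$ has at least $\mu k/2$ edges, and (2) follows from property 2. □

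The factor $N^{1/d}$ in part (1) is the cost of travel. It is paid only once, however large $m$ is, whereas the exponent of the gap grows linearly with $m$. This is the reason for using hypergraphs of large uniformity.

**Theorem 3.** *Assume Conjecture 1. Let $d\ge2$, $1/d\le\gamma\le1/2$ and $0<\eta<1$, and let $X$ be any one of*
$$k^{(1-\gamma)/2},\qquad n^{\gamma(1-\gamma)/(1+\gamma)},\qquad l^{\gamma(1-\gamma)/2}.$$
*Then k-Forest has no randomized polynomial time $O(X^{1-\eta})$-approximation algorithm on the trees $T_{d,h}$. If $d$ is an integer, the same holds on $d$-dimensional grid graphs with unit costs, and in $\mathbb R^d$.*

**Proof.** Suppose that there is such an algorithm. By repeating it and keeping the cheapest feasible output, we may assume that it meets its guarantee with probability $1-o(1)$. Let
$$\rho=N^{\gamma(a-m)}=N^{m\gamma(1-\gamma)/(1+\gamma)},$$
and choose the constant $m\ge2$ so large that $\rho^\eta\ge N^2$.

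Given $\mathcal H$, we accept if it has more than $N^a$ hyperedges and reject if it has fewer than $k$. Otherwise we run the algorithm on the output of $\mathcal R$, and accept exactly when it returns a feasible forest of cost less than $\mu k/2$.

In the random case the expected number of hyperedges is at most $N^a/(2m)!$. By the Chernoff bound and Lemma 2(2), we reject with probability $1-o(1)$.

In the dense case there are at least $k$ hyperedges, and we may suppose that $l\le N^a$. We also have $k=O(N^{\gamma a})$ and $n=O(N^m)$. Since $\gamma a(1-\gamma)/2=m\gamma(1-\gamma)/(1+\gamma)$, each of the three choices of $X$ satisfies $X=O(\rho)$. By Lemma 2(1), with probability $1-o(1)$ the algorithm returns a forest of cost
$$O(\rho^{1-\eta}N^{\gamma m+1/d})=O(N^{\gamma a+1/d-2})=O(kN^{\gamma+1/d-2})=O(k/N).$$
For large $N$ this is less than $\mu k/2$, so we accept. This contradicts Conjecture 1. □

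Three choices of $\gamma$ give the bounds announced in Section 1.1.

- The choice $\gamma=1/d$ gives $X=k^\theta$.
- The choice $\gamma=1/2$ gives $X=n^{1/6}$ and $X=l^{1/8}$, and is available in the plane.
- The choice $\gamma=\sqrt2-1$ gives $X=n^{3-2\sqrt2}$. It is available whenever $d\ge1+\sqrt2$, and in particular in $\mathbb R^3$.

## 3. Matching the lower bound

In this section $G$ belongs to a class of dimension $d$, where $d>1$ is any fixed real number. No complexity assumption is used.

### 3.1. Finding a cost-effective covering tree in dimension d

We use the notation of [19]. Let $R$ be the set of demands not yet covered, and let $k'$ be the number of demands still needed. For a tree $T$, let $\mathrm{new}(T)$ be the number of demands of $R$ that it connects, and define
$$\mathrm{val}(T)=\min\{k',\mathrm{new}(T)\},\qquad \text{cost-ef}_v(T)=\frac{c(T)}{\mathrm{val}(T)} .$$
An *optimal covering tree* $T^*$ minimizes $\text{cost-ef}_v$ among the trees with $\mathrm{val}>0$.

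We first record a standard bound, which for Euclidean space goes back to Few [13].

**Lemma 4.** *Given at most $q$ vertices within distance $\Delta$ of a vertex $r$, one can find in polynomial time a tree of cost $O(\Delta q^{1-1/d})$ that contains them and $r$.*

**Proof.** Among any $j\ge2$ of the vertices, some two are at distance at most $2\Delta(2\lambda/j)^{1/d}$. This is clear if $j\le2\lambda$. Otherwise the ball around $r$ can be covered by at most $j/2$ balls of radius $\Delta(2\lambda/j)^{1/d}$, and one of these contains two of the vertices.

Repeatedly join a closest pair by a shortest path and discard one member of the pair. Then join the last vertex to $r$ and take a spanning tree. The cost is $O(\Delta\sum_{j\le q}j^{-1/d})=O(\Delta q^{1-1/d})$. □

For a vertex $r$, a set $R'\subseteq R$ and a number $\kappa>0$, let $\mathrm{LP}(r,R',\kappa)$ be the following linear program, where $\partial U$ is the set of edges leaving $U$:
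$$\begin{aligned}
\text{minimize}\quad&\textstyle\sum_{e\in E}c_ex_e\\
\text{subject to}\quad&\textstyle\sum_{e\in\partial U}x_e\ge y_i&&\text{for all } i\in R',\ U\subseteq V\setminus\{r\}\text{ with }U\cap\{s_i,t_i\}\ne\emptyset,\\
&\textstyle\sum_{i\in R'}y_i\ge\kappa,\\
&x\ge0,\quad0\le y\le1 .
\end{aligned}$$
It can be solved in polynomial time, because its constraints can be separated by minimum cut computations.

We also use the following result of [1,14]. Given a set of terminals, one can find in polynomial time a tree spanning them that costs at most $2\sum_ec_ex_e$ for every $x\ge0$ that puts weight at least 1 on each cut separating the terminals.

**Algorithm $\mathcal A$**

**input:** Graph $G$, integer $k'>0$, and the set $R$ of uncovered demands.
**output:** A tree connecting some demands of $R$.

(1) guess $q\in\{1,\ldots,k'\}$, a budget $B$ and a vertex $r$, and **let** $\tau\leftarrow\lceil q^\theta/\sqrt{\log 2q}\,\rceil$
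(2) **let** $R'\leftarrow\{i\in R:\ \mathrm{dist}(r,s_i)\le2B/\tau\text{ and }\mathrm{dist}(r,t_i)\le B\}$
(3) **if** there are a vertex $z$ and a set $Q$ of $q$ demands of $R'$ whose sinks are within distance $B/q$ of $z$, **then let** $P$ be a union of shortest paths from $z$ to these sinks, and **go to** step 8
(4) solve $\mathrm{LP}(r,R',q/\tau)$, renumber $R'$ so that $y_1\ge y_2\ge\cdots$, and choose $j$ maximizing $jy_j$
(5) by [1,14], find a tree $T_0$ spanning $r$ and the endpoints of demands $1,\ldots,j$
(6) **if** $j\le q$ **then return** $T_0$
(7) for each of these $j$ demands, mark one visit to its sink on an Euler tour of $T_0$; **let** $P$ be a shortest piece of the tour containing $q$ cyclically consecutive marks, and **let** $Q$ be the corresponding demands
(8) by Lemma 4, find a tree $T_1$ containing $r$ and the sources of $Q$
(9) **return** a spanning tree of the union of $P$, $T_1$ and a shortest path from $r$ to one sink of $Q$

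Here an Euler tour of a tree is a closed walk that uses each edge twice. The budget ranges over the numbers $2^ic_e$ with $e\in E$ and $0\le i\le\lceil\log n\rceil$. The algorithm tries all guesses, skips those for which the linear program is infeasible, and outputs the most cost-effective tree found.

**Lemma 5.** *Algorithm $\mathcal A$ runs in polynomial time, and its output $T$ satisfies*
$$\text{cost-ef}_v(T)\le O\big((k')^\theta\sqrt{\log 2k'}\big)\cdot\text{cost-ef}_v(T^*).$$

**Proof.** There are polynomially many guesses, and each takes polynomial time. It remains to exhibit one good guess.

Take $q=\mathrm{val}(T^*)$. The cost of $T^*$ lies between the cost of its most expensive edge and $n$ times that cost. So we can take $B$ with $c(T^*)\le B\le2c(T^*)$.

To choose $r$, fix $q$ demands of $R$ that are connected by $T^*$. For each of them mark one visit to its source on an Euler tour of $T^*$. Cut the tour into $\tau$ arcs of equal length, which is at most $2B/\tau$. Some arc contains at least $q/\tau$ marks. Let $r$ be one of the sources marked on that arc. Then $r\in V(T^*)$, and all demands marked on the arc belong to $R'$. The indicator vectors of $E(T^*)$ and of these demands form a feasible solution, so $\mathrm{LP}(r,R',q/\tau)$ has value at most $B$.

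Write $L=\log2q$. Since $\theta>0$, we have $\sqrt L=O(q^\theta)$. Together with $1-1/d=2\theta$, this gives
$$\tau L=O(q^\theta\sqrt L)\qquad\text{and}\qquad q^{1-1/d}/\tau\le q^\theta\sqrt L.\tag{1}$$
We show that the tree returned for this guess has cost-effectiveness $O(q^\theta\sqrt L)\cdot B/q$. This suffices, because $q\le k'$ and $B/q\le2\,\text{cost-ef}_v(T^*)$.

If the test in step 3 succeeds, then $c(P)\le q\cdot B/q=B$.

Suppose that the test fails. The sinks of $R'$ lie in a ball of radius $B$, which can be covered by at most $\lambda q^d$ balls of radius $B/q$. Each of these contains the sinks of fewer than $q$ demands of $R'$. Hence $|R'|\le\lambda q^{d+1}$, and the harmonic number $H=H_{|R'|}$ is $O(L)$.

The choice of $j$ gives $y_i\le jy_j/i$ for every $i$. Summing over $i$ yields $q/\tau\le Hjy_j$. The vector $x/y_j$ puts weight at least 1 on every cut that separates the terminals of step 5, since the side not containing $r$ contains an endpoint of some demand $i\le j$. Therefore
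$$\frac{c(T_0)}{j}\le\frac{2B}{jy_j}\le2\tau H\cdot\frac Bq.\tag{2}$$

If $j\le q$, then $\mathrm{val}(T_0)\ge j$, and (1) and (2) give the required bound.

If $j>q$, the marks of step 7 divide the tour into $j$ gaps of total length $2c(T_0)$. There are $j$ windows of $q$ cyclically consecutive marks, and each gap lies in $q-1$ of them. By (2), the shortest window satisfies
$$c(P)\le\frac{q-1}{j}\cdot2c(T_0)\le4\tau HB .$$

Thus, whenever step 8 is reached, $P$ is a connected subgraph of cost $O(\tau LB)$ containing the sinks of $Q$. The sources of $Q$ are within distance $2B/\tau$ of $r$, so $c(T_1)=O(Bq^{1-1/d}/\tau)$ by Lemma 4. The path added in step 9 costs at most $B$. By (1), the returned tree costs $O(q^\theta\sqrt L)\cdot B$. It connects all demands of $Q$, so its value is at least $q$. This completes the proof. □

### 3.2. The threshold for k-Forest

We place algorithm $\mathcal A$ inside the greedy algorithm of [19].

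**Algorithm $\mathcal B$**

**input:** Graph $G$, demand set $D$, and integer $k>0$.
**output:** A forest connecting at least $k$ demands.

(1) **let** $F\leftarrow\emptyset$, $R\leftarrow D$, $k'\leftarrow k$
(2) **while** $k'>0$ **do**
(3) &emsp; find a tree $T$ by algorithm $\mathcal A$, and add its edges to $F$
(4) &emsp; **let** $k'\leftarrow k'-\mathrm{val}(T)$, and then delete from $R$ the demands connected by $T$
(5) **return** a spanning forest of $F$

The coupling lemma of [19] would lose a factor $H_k$ here. Because the guarantee of Lemma 5 decreases polynomially with $k'$, this loss can be avoided by the summation used in [7,15].

**Theorem 6** (*The Main Theorem*). *Let $d$ be fixed, and let $\theta=1/2-1/(2d)$.*

*(1) If $d>1$, then on every class of graphs of dimension $d$, k-Forest can be approximated within $O(k^\theta\sqrt{\log 2k})$ in deterministic polynomial time.*

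*(2) If $d\ge2$ and Conjecture 1 holds, then for no $\epsilon>0$ can k-Forest be approximated within $O(k^{\theta-\epsilon})$ in randomized polynomial time on the trees $T_{d,h}$, which have dimension $d$. For integer $d$, the same holds on $d$-dimensional grid graphs with unit costs, and in $\mathbb R^d$.*

**Proof.** Part (2) is Theorem 3 with $\gamma=1/d$ and $X=k^\theta$.

For part (1), algorithm $\mathcal B$ makes at most $k$ iterations and returns a feasible forest. At the start of an iteration, exactly $k-k'$ demands have been deleted from $R$. So an optimal forest connects at least $k'$ demands of $R$, and the values of its trees sum to at least $k'$. It follows that $\text{cost-ef}_v(T^*)\le OPT/k'$.

Let $v=\mathrm{val}(T)$ for the tree $T$ found in this iteration. By Lemma 5 and since $\theta<1$,
$$c(T)\le O(\sqrt{\log2k})\cdot OPT\cdot v\,(k')^{\theta-1}\le O(\sqrt{\log2k})\cdot OPT\sum_{i=k'-v+1}^{k'}i^{\theta-1}.$$
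Over all iterations, the ranges of summation partition $\{1,\ldots,k\}$. Since $\sum_{i\le k}i^{\theta-1}\le k^\theta/\theta$, the theorem follows. □

## 4. Discussion

Under Conjecture 1, the optimal exponent of $k$ for k-Forest is $1/4$ in the plane and $1/3$ in $\mathbb R^3$. As the dimension grows, it tends to the exponent $1/2$ of general graphs.

The most cost-effective covering tree problem has the same threshold for $d\ge2$, under the same conjecture. Lemma 5 is the upper bound. Conversely, by the coupling lemma of [19], an $O((k')^{\theta-\epsilon})$-approximation would give the ratio $O(k^{\theta-\epsilon}H_k)$ for k-Forest, contrary to Theorem 6(2).

Lemma 5 also applies to vehicle routing, since its proof does not need the demands to be distinct. Gupta et al. [15, Theorem 9 of the arXiv version] showed that an $\alpha$-approximation for the covering tree problem with cap $k$ gives an $O(\alpha\log^2l)$-approximation for non-preemptive Dial-a-Ride with capacity $k$ and $l$ objects. In dimension $d>1$, with the objects listed explicitly, we therefore get the ratio $O(k^\theta\sqrt{\log 2k}\,\log^2l)$. We do not claim a matching lower bound for that problem.

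Two questions remain open. The first is the threshold for $1<d<2$. Our algorithm applies in this range, but the reduction would need $\gamma>1/2$, where the two cases with our parameters $a$ and $b$ are no longer covered by the conjecture. The second is whether $n^{1/6}$ is the right ratio in terms of $n$ in the plane. Theorem 6(1) attains it, up to a factor $O(\sqrt{\log n})$, whenever $k\le n^{2/3}$, so only larger values of $k$ are in question.

## References

[1] A. Agrawal, P. Klein, R. Ravi, When trees collide: An approximation algorithm for the generalized Steiner problem on networks, SIAM Journal on Computing 24 (3) (1995) 440–456.

[2] S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, Journal of the ACM 45 (5) (1998) 753–782.

[3] M. Bateni, M. Hajiaghayi, Euclidean prize-collecting Steiner forest, Algorithmica 62 (2012); arXiv:0912.1137.

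[4] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan, Detecting high log-densities: An $O(n^{1/4})$ approximation for densest k-subgraph, in: Proceedings of STOC'10, 2010.

[5] G. Borradaile, P. Klein, C. Mathieu, A polynomial-time approximation scheme for Euclidean Steiner forest, in: Proceedings of FOCS'08, 2008; arXiv:1302.7270.

[6] T.-H. H. Chan, S. Hu, S. H.-C. Jiang, A PTAS for the Steiner forest problem in doubling metrics, in: Proceedings of FOCS'16, 2016; arXiv:1608.06325.

[7] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, M. Li, Approximation algorithms for directed Steiner problems, Journal of Algorithms 33 (1) (1999) 73–91.

[8] C. Chekuri, M. Hajiaghayi, G. Kortsarz, M. Salavatipour, Approximation algorithms for nonuniform buy-at-bulk network design, SIAM Journal on Computing 39 (5) (2010) 1772–1798.

[9] E. Chlamtáč, An $n^{0.3+\varepsilon}$-approximation for Steiner k-Forest, arXiv:2610.09932, 2026.

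[10] E. Chlamtáč, M. Dinitz, R. Krauthgamer, Everywhere-sparse spanners via dense subgraphs, in: Proceedings of FOCS'12, 2012.

[11] E. Chlamtáč, M. Dinitz, Y. Makarychev, Minimizing the union: Tight approximations for small set bipartite vertex expansion, in: Proceedings of SODA'17, 2017; arXiv:1611.07866.

[12] A. Dhawan, C. Mao, A. S. Wein, Detection of dense subhypergraphs by low-degree polynomials, arXiv:2304.08135, 2023.

[13] L. Few, The shortest path and the shortest road through n points, Mathematika 2 (1955) 141–144.

[14] M. Goemans, D. Williamson, A general approximation technique for constrained forest problems, SIAM Journal on Computing 24 (2) (1995) 296–317.

[15] A. Gupta, M. Hajiaghayi, V. Nagarajan, R. Ravi, Dial a Ride from k-forest, ACM Transactions on Algorithms 6 (2) (2010); arXiv:0707.0648.

[16] M. Hajiaghayi, K. Jain, The prize-collecting generalized Steiner tree problem via a new approach of primal-dual schema, in: Proceedings of SODA'06, 2006, pp. 631–640.

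[17] P. Manurangsi, A. Rubinstein, T. Schramm, The Strongish Planted Clique Hypothesis and its consequences, in: Proceedings of ITCS'21, 2021; arXiv:2011.05555.

[18] D. Segev, G. Segev, Approximate k-Steiner Forests via the Lagrangian relaxation technique with internal preprocessing, in: Proceedings of ESA'06, 2006, pp. 600–611.

[19] P. Zhang, M. Xia, An approximation algorithm to the k-Steiner Forest problem, Theoretical Computer Science 410 (2009) 1093–1098.

[20] J. Zhao, M. Xiao, Approximation and inapproximability of non-preemptive Dial-a-Ride, arXiv:2610.30021, 2026.
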